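\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ca}{\mathcal{C}_a}
\newcommand{\bx}{\bar\xi}
\newcommand{\bz}{\bar\zeta}
\newcommand{\bs}{\bar s}
\newcommand{\Pj}{\mathsf{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A sharp heterogeneity threshold for alternating mixed-mode oscillations at cusped nodes of mutually inhibitory slow-fast systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cusped singularities generate mixed-mode oscillations (MMOs) in which two mutually inhibitory cells can take turns, but they owe their existence to the cells being identical. We determine how much heterogeneity the mechanism tolerates.
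Consider two cells, each with one fast and one slow variable and time-scale ratio $\epsilon$, whose symmetric limit has a cusped node with non-integer eigenvalue ratio $\lambda>1$.
We prove that a small smooth asymmetry affects the exit side through a single number $q$, with an asymptotically sharp threshold $q_c=C(\epsilon\ln(1/\epsilon))^{1/4}$ and an explicit constant $C$.
Below the threshold, the exit side of an orbit arriving off the symmetry axis is set by its entry side and the parity of $\lfloor\lambda\rfloor$. Above it, the exit side is the sign of $q$.
In both regimes the passage is a strong contraction. Given a regular return to the cusp, we obtain attracting periodic MMOs and show that alternation, when present, is lost at the threshold.
We verify the return for two FitzHugh-Nagumo units with repulsive coupling of unit strength.
For all-to-all networks of three or more cells with biased slow equations, and under analogous non-degeneracy conditions, we give a formula for the cell that breaks away in one passage. There the tolerance is only of order $(\epsilon/\ln(1/\epsilon))^{1/2}$.
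\end{abstract}

\section{Introduction}

In systems with several time scales, mixed-mode oscillations (MMOs) commonly arise when a singularity that produces small-amplitude oscillations (SAOs) is combined with a large excursion leading back to it \cite{desroches2012}. The best understood singularity of this kind is the folded node \cite{szmolyan2001,wechselberger2005,brons2006}.
For two identical cells that inhibit each other, symmetry can place the folded singularity at a cusp of the critical manifold. Kristiansen and Pedersen \cite{kristiansen2023} found such a \emph{cusped node} in coupled FitzHugh-Nagumo (FHN) units and showed that it produces $\lfloor\lambda\rfloor$ SAOs, where $\lambda$ is its eigenvalue ratio. Pedersen \cite{pedersen2026} extended the mechanism to general mutually inhibitory pairs. Vo and Wang \cite{vo2026} classified symmetric folded nodes and showed that the parity of the number of twists determines the direction of the subsequent jump.
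A cusped node has two exits, one for each cell, and the cells may use them in turn. This alternation is the signature proposed in \cite{pedersen2026} to distinguish the mechanism from that of a folded node.

These analyses assume exact symmetry. A generic asymmetry, however small, splits the cusped node into an ordinary folded node and an ordinary cusp of the type studied in \cite{jardon2016}. Whether the mechanism matters for real cells therefore depends on how much heterogeneity it tolerates. Asymmetric perturbations and larger systems are left open in \cite{pedersen2026}. Even for identical FHN units, it is left open in \cite{kristiansen2023} when the MMOs alternate.

Here we address these questions for cusped nodes with non-integer $\lambda>1$. The SAOs have amplitude $\epsilon^{\lambda/2}$, so one might expect a comparably tiny asymmetry to decide the exit. In fact the tolerance is much larger, and exceeds even the scale $\epsilon^{1/4}$ of the blow-up in \cite{kristiansen2023}. The reason is visible in the model
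\begin{equation}
\dot\xi=-\zeta+\xi\,(s+A\xi+\xi^2),\qquad \dot\zeta=\epsilon(\lambda+1)\xi,\qquad \dot s=\epsilon,
\label{eq:model}
\end{equation}
where $A$ measures the asymmetry and $\xi=\zeta=0$ is the displaced axis of rotation. For $A$ near the threshold, orbits leave this axis at $s_e\approx[(\lambda-\frac12)\epsilon\ln(1/\epsilon)]^{1/2}$. If $A^2<4s_e$, both exits are open at that moment. If $A^2>4s_e$, the attracting sheet blocks one of them, and we show that an orbit caught by this sheet is carried to the other exit. Jumps back to the attracting sheet are familiar for folded nodes \cite{desroches2012}, as are escape times involving the square root of a logarithm \cite{berglund2012}. The threshold comes from the competition between these two effects near the cusp.

Theorem~\ref{thm:main} establishes the threshold for arbitrary small smooth perturbations, outside a window of arbitrarily small relative width, and shows that the passage is a contraction. Under a regular return hypothesis, Theorem~\ref{thm:mmo} deduces attracting periodic MMOs and decides whether they alternate. Theorem~\ref{thm:fhn} verifies that hypothesis for the FHN system at the coupling strength simulated in \cite{kristiansen2023}. We know of no earlier existence proof for attracting MMOs through a cusped node, even with exact symmetry. Theorem~\ref{thm:N} treats one passage in an all-to-all network of three or more cells with biased slow equations, where the tolerance turns out to be far smaller.

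Section~\ref{sec:framework} contains the theory for two cells, Section~\ref{sec:fhn} the application to FHN units, and Section~\ref{sec:N} the result for larger networks. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{General framework for cusped nodes with broken symmetry}
\label{sec:framework}

Consider a $C^\infty$ system
\begin{equation}
\dot x=F(x,y,\delta),\qquad \dot y=\epsilon G(x,y,\delta),\qquad x,y\in\mathbb R^2,
\label{eq:full}
\end{equation}
with a finite-dimensional parameter $\delta$. For $\delta=0$ it consists of two identical cells,
\[
F_i=f(x_i,x_j,y_i),\qquad G_i=g(x_i,y_i),\qquad \{i,j\}=\{1,2\}.
\]
The dependence on $\delta$ is arbitrary. We write $L=\ln(1/\epsilon)$ throughout.

\subsection{Singular geometry}

Let $p^*=(x^*,x^*,y^*,y^*)$. A star denotes evaluation at $p^*$, and subscripts $1,2,y$ on $f$ denote partial derivatives. Following \cite{pedersen2026}, put
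\[
u=\tfrac12(x_1-x_2),\qquad w=\tfrac12(y_1+y_2)-y^*,\qquad z=\tfrac12(y_1-y_2),
\]
\begin{align*}
\Omega&=f_{1y}^*-f_{2y}^*-(f_{11}^*-f_{22}^*)\frac{f_y^*}{2f_1^*},\\
\Gamma&=\frac{f_{111}^*-3f_{112}^*+3f_{122}^*-f_{222}^*}{6}-\frac{(f_{11}^*-f_{22}^*)(f_{11}^*-2f_{12}^*+f_{22}^*)}{4f_1^*}.
\end{align*}
We also set
\begin{equation}
\omega=\Omega g^*,\qquad \kappa=-f_y^*g_x^*/\omega,\qquad \lambda=\kappa-1,\qquad n=\lfloor\lambda\rfloor .
\label{eq:lambda}
\end{equation}

\begin{definition}[Non-resonant cusped node]
The point $p^*$ is a \emph{non-resonant cusped node} if
\begin{itemize}
\item[(C1)] $f^*=0$ and $f_1^*=f_2^*<0$;
\item[(C2)] $\Gamma>0$ and $\omega>0$;
\item[(C3)] $\lambda>1$ and $\lambda\notin\mathbb N$.
\end{itemize}
\end{definition}

We assume this for the rest of the section. The number $\lambda$ is the eigenvalue ratio of the desingularized reduced problem, see \eqref{eq:reduced} below. Since $\Gamma>0$, exactly two orbits $\Upsilon^\pm$ of the layer problem leave $p^*$, with $\pm u>0$. We fix small sections $\Sigma^\pm$ transverse to them at points $p^\pm$ near $p^*$.

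Let $\Ca$ be the normally hyperbolic attracting part of the critical manifold $\{F=0\}$. A \emph{jump point} is a point of the critical manifold where $D_xF$ has a simple zero eigenvalue, any other eigenvalue is negative, and the right and left null vectors $r,\ell$ satisfy
\[
\ell\cdot D_x^2F(r,r)\ne0,\qquad \ell\cdot D_yF\,G\ne0 .
\]
A singular orbit is \emph{regular} if it has finitely many segments, every transition from a layer segment to a reduced segment occurs in $\Ca$, the reduced segments run in $\Ca$, and every transition back occurs at a jump point. The \emph{funnel} $\mathcal B^\pm\subset\mathbb R^4$ consists of the points whose singular orbit for $\delta=0$ is regular and ends with a reduced segment that reaches $p^*$ with $\pm u>0$.

Near jump points and near $p^*$ we work on attracting center manifolds, which have any prescribed finite smoothness and a smooth strong stable foliation \cite{fenichel1979}. Our orbits spend a time of order $1/\epsilon$ near these manifolds before reaching the singularity. They therefore agree with their projections along the foliation up to errors that are exponentially small, together with their first derivatives. Such errors affect none of the estimates below.

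\begin{lemma}[Regular passage]
\label{lem:regular}
Consider a sufficiently smooth family of slow-fast systems with two slow variables. For one parameter value, take a regular singular orbit from a point $p_0$ to a section. Suppose that the section is transverse to a layer segment, or is a level set of a function of the slow variables transverse to a reduced segment. As $\epsilon\to0$, $p\to p_0$ and the parameters tend to the given value, the orbit of $p$ converges to the singular orbit, and the derivative of the transition map with respect to $p$ stays bounded.
\end{lemma}

\begin{proof}
Away from jump points this is Fenichel theory \cite{fenichel1979}, and convergence past a jump point is classical \cite{mishchenko1980,szmolyan2004}. We check the derivative bound there. On the center manifold, write $\dot u=\phi(u,y)$, $\dot y=\epsilon\psi(u,y)$, with $u$ oriented so that $\phi_y\psi>0$. Orbits arrive along the slow manifold with $\phi>0$, and this inequality persists. With $u$ as independent variable, a variation $Y$ of $y$ satisfies
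\[
\frac{dY}{du}=\frac{\epsilon}{\phi}\,\psi_yY-\frac{\epsilon}{\phi^2}\,(\phi_yY)\,\psi .
\]
The last term decreases $|\phi_yY|$ and does not change $\det(\psi,Y)$. Hence the norm $|\phi_yY|+|\det(\psi,Y)|$, which is equivalent to $|Y|$, has logarithmic derivative at most $C(1+\epsilon/\phi)$. The integral of $\epsilon/\phi$ is the elapsed slow time, which is bounded.
\end{proof}

\subsection{Center manifold reduction and normal form}

Choose a center manifold at $p^*$, depending on $(\epsilon,\delta)$ and symmetric for $\delta=0$. On it,
\[
\dot u=U,\qquad \dot w=\epsilon W,\qquad \dot z=\epsilon Z .
\]
For $\delta=0$, the functions $U,Z$ are odd and $W$ is even in $(u,z)$. By \cite[Lemma~1]{pedersen2026}, at the origin
\[
U_u=0,\quad U_z=f_y^*,\quad U_{uw}=\Omega,\quad U_{uuu}=6\Gamma,\quad W=g^*,\quad Z_u=g_x^* .
\]
Folded singularities solve $U=U_u=U_wW+U_zZ=0$ with $\epsilon=0$. At the origin, the gradients of these three functions with respect to $(u,w,z)$ are
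\begin{equation}
(0,0,f_y^*),\qquad (0,\Omega,0),\qquad (-\lambda\omega,0,\ast).
\label{eq:gradients}
\end{equation}
They are independent, so $p^*$ continues to a unique folded singularity $p(\delta)$. We define the \emph{effective asymmetry}
\begin{equation}
q(\delta)=\tfrac12U_{uu}(p(\delta))=\tfrac12\,\ell\cdot D_x^2F(r,r).
\label{eq:q}
\end{equation}
Here $r,\ell$ are the null vectors of $D_xF$ at $p(\delta)$, normalized by $r_1-r_2=2$ and $\ell\cdot r=1$. The second equality follows by differentiating the invariance equation twice in $u$. It shows that $q$ can be computed directly from \eqref{eq:full}. By symmetry, $q(0)=0$.

Replacing $(\epsilon,G)$ by $(\omega\epsilon,G/\omega)$ changes neither the system nor $\Gamma,\lambda,q$. In the next two lemmas and in the proof of Theorem~\ref{thm:main} we therefore take $\omega=1$. Fix an integer $K>\lambda+1$.

\begin{lemma}[Normal form]
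\label{lem:nf}
There are coordinates $(\xi,\zeta,s)$ on the center manifold, depending smoothly on $(\epsilon,\delta)$ and equal to $(\sqrt\Gamma u,-\sqrt\Gamma f_y^*z,\Omega w)$ for $\delta=0$, in which orbits satisfy
\begin{equation}
\begin{aligned}
\epsilon\,\xi'&=\Phi:=R_1+\xi(\alpha_1+\alpha_2\xi+\alpha_3\xi^2)-\alpha_4\zeta,\\
\zeta'&=\Psi:=R_2+\alpha_5\xi+\alpha_6\zeta,
\end{aligned}
\qquad {}'=\frac{d}{ds}.
\label{eq:nf}
\end{equation}
All coefficients are smooth, and $(\alpha_3,\alpha_4,\alpha_5)=(1,1,\kappa)$ at $(\xi,\zeta,s,\epsilon,\delta)=0$. The functions $R_1,R_2,\alpha_1,\alpha_2$ depend only on $(s,\epsilon,\delta)$, and $R_1=R_2=0$ for $\delta=0$. With $m=\sqrt{s^2+\epsilon}$,
\[
R_1=\Oh(m^{K+2}),\quad R_2=\Oh(m^{K+1}),\quad \alpha_1=s+\Oh(|\delta|m+m^2),\quad \alpha_2=A+\Oh(m),
\]
where $A=A(\delta)=(1+\Oh(\delta))\,q(\delta)/\sqrt\Gamma$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Affine normalization.}
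Move $p(\delta)$ to the origin and subtract a multiple of $w$ from $z$ so that $Z=0$ there. Then also $U_w=0$ there. Scale the variables as in the statement, keeping the names $u,z$, and divide by $\dot s$. This gives $\epsilon u'=P$, $z'=Q$. At $u=z=s=\epsilon=0$ and for all small $\delta$,
\begin{equation}
P=P_u=P_s=Q=0,\qquad \tfrac12P_{uu}=A .
\label{eq:jet}
\end{equation}
For $\delta=0$ we have in addition $P_z=-1$, $P_{us}=1$, $P_{uuu}=6$ and $Q_u=\kappa$, and $u=z=0$ is a solution.

\smallskip
\textbf{Step 2: An approximate weak canard.}
Give $s$ weight $1$ and $\epsilon$ weight $2$. Let $\hat u,\hat z$ be polynomials in $(s,\epsilon)$ with terms of weights $1,\dots,K$ and $2,\dots,K+1$, respectively. By \eqref{eq:jet}, the residuals $\epsilon\hat u'-P$ and $\hat z'-Q$ begin at weights $2$ and $1$. We require them to vanish through weights $K+1$ and $K$. This is a square system for the coefficients, solved by zero when $\delta=0$. Its linearization there is block triangular with respect to the weight, with diagonal blocks
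\begin{equation}
(u_k,z_{k+1})\longmapsto(\epsilon u_k'-su_k+z_{k+1},\ z_{k+1}'-\kappa u_k).
\label{eq:block}
\end{equation}
An element of the kernel satisfies $\epsilon u_k''-su_k'+\lambda u_k=0$. If $u_k\ne0$ has degree $j$ in $s$, its leading term gives $\lambda=j$, contrary to (C3). The implicit function theorem now yields $\hat u,\hat z$ for small $\delta$. Set $\xi=u-\hat u$ and $\zeta=z-\hat z$. Taylor's formula in $(\xi,\zeta)$ gives \eqref{eq:nf}.
\end{proof}

The curve $\xi=\zeta=0$ replaces the symmetry axis. As in \cite{kristiansen2023}, an SAO is a half-turn about it, between two consecutive zeros of $\xi$.

\subsection{Small oscillations and delayed departure}

The nonlinear terms in \eqref{eq:nf} become significant at the amplitude
\[
X=\frac{m}{|A|+\sqrt m}.
\]
For small $m$ and $\delta$ it satisfies
\begin{equation}
m\le X\le\sqrt m,\qquad \tfrac34m\le|A|X+X^2\le m .
\label{eq:X}
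\end{equation}
Put $\tau=s/\sqrt\epsilon$, $\eta=\zeta/\sqrt\epsilon$ and $\D=|\xi|+|\zeta|/m$. As long as $m^K\le\D\le X$, we have $R_1=\Oh(m^2\D)$, $R_2=\Oh(m\D)$ and $|A\xi|+\xi^2\le m\D/X$. Therefore
\begin{equation}
\frac{d\xi}{d\tau}=\tau\xi-\eta+\Oh\bigl(e(1+|\tau|)\D\bigr),\qquad
\frac{d\eta}{d\tau}=\kappa\xi+\Oh(e\D),\qquad e:=|\delta|+m+\frac{\D}{X}.
\label{eq:lin}
\end{equation}
Every solution of the variational equation along such an orbit also satisfies these two equations, with its own $\D$ and with the $e$ of the orbit.

Without error terms, \eqref{eq:lin} is the Weber equation $\xi_{\tau\tau}-\tau\xi_\tau+\lambda\xi=0$ of \cite{szmolyan2001,kristiansen2023}. We use the following classical facts \cite[Ch.~8]{erdelyi1953}. The solutions of polynomial growth as $\tau\to-\infty$ are the multiples of $H(\tau)=\exp(\tau^2/4)D_\lambda(-\tau)$, where $D_\lambda$ is the parabolic cylinder function. The function $H$ has exactly $n+1$ real zeros, all simple, and
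\begin{equation}
H\sim|\tau|^\lambda\quad(\tau\to-\infty),\qquad
H=h\,\tau^{-\kappa}\exp(\tau^2/2)\,(1+\Oh(\tau^{-2}))\quad(\tau\to+\infty),
\label{eq:H}
\end{equation}
with $\sgn h=(-1)^{n+1}$. The corresponding $\eta=\tau H-H_\tau$ is $\Oh(|H|/\tau)$ as $\tau\to+\infty$.

\begin{lemma}[Departure from the canard]
\label{lem:lin}
The funnels $\mathcal B^\pm$ are open. Let $p_0\in\mathcal B^\sigma$ with $\sigma=\pm$, let $\nu>0$ be small, and let $\rho_0>0$ be sufficiently small depending on $\nu$. For $(p,\epsilon,\delta)$ close to $(p_0,0,0)$, the orbit of $p$ passes $p^*$ and reaches $|\xi|=\rho_0X$ at a first positive value $s=s_e$. With $X_e=X(s_e)$:
\begin{itemize}
\item[(a)] $\xi$ has exactly $n+1$ zeros during this passage, $\sgn\xi(s_e)=(-1)^{n+1}\sigma$, and $|\zeta(s_e)|\le\sqrt\epsilon\,|\xi(s_e)|$;
\item[(b)] $s_e^2/\epsilon=(\lambda+\Oh(\nu))L+2\ln X_e$, and in particular $s_e^2\asymp\epsilon L$;
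\item[(c)] the derivative of $(\xi,\zeta/s_e)$ with respect to $p$, taken with $s=s_e$ held fixed, is at most $X_e\,\epsilon^{-\Oh(\nu)}$.
\end{itemize}
The constants in $\Oh(\nu)$ depend only on $\lambda$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The reduced orbit.}
For $\epsilon=\delta=0$, differentiating $\Phi=0$ along the reduced flow gives, near the origin,
\begin{equation}
\Phi_\xi\,\xi'=(\lambda+o(1))\,\xi,\qquad \Phi_\xi=(1+o(1))s+(3+o(1))\xi^2 .
\label{eq:reduced}
\end{equation}
On $\Ca$ we have $\Phi_\xi<0$, so $s<0$ and $d\ln|\xi|/d\ln|s|\ge\lambda-o(1)$. Along the last segment of the singular orbit of $p_0$ it follows that $\xi=o(s)$. Using \eqref{eq:reduced} again, together with $\Phi=0$, we get
\begin{equation}
|\xi|=|s|^{\lambda+o(1)},\qquad \zeta/(s\xi)\to1 .
\label{eq:entry}
\end{equation}
Near the origin the sectors $0<\pm\xi<-s$ lie in $\Ca$ and are forward invariant. Regular singular orbits depend continuously on their initial point, so the funnels are open.

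\smallskip
\textbf{Step 2: Approach.}
Let $\beta=\zeta/(s\xi)=\eta/(\tau\xi)$. For $\tau\le-T$ and $|\beta-1|\le\frac12$, equation \eqref{eq:lin} gives
\begin{equation}
\frac{d\ln|\zeta|}{d\ln|s|}=\frac\kappa\beta+\Oh(e),\qquad
\frac{d\ln\beta}{d\tau}=|\tau|\bigl(1-\beta+\Oh(e+T^{-2})\bigr).
\label{eq:cone}
\end{equation}
For $-s_0\le s\le-T\sqrt\epsilon$, consider the region
\[
|\beta-1|\le\frac{\nu}{4\kappa},\qquad |s|^{\kappa+\nu}\le|\zeta|\le|s|^{\kappa-\nu}.
\]
In it, $m^K\le\D\le X$ and $e=\Oh(|\delta|+s_0+s_0^{\lambda-1-\nu})$. Take $T$ large and $s_0,\delta$ small. Then the first expression in \eqref{eq:cone} lies in $(\kappa-\nu,\kappa+\nu)$, and the region is forward invariant. By \eqref{eq:entry} and Lemma~\ref{lem:regular}, the orbit of $p$ lies in the region at $s=-s_0$. Hence $\sgn\xi=\sigma$ up to $\tau=-T$, where
\begin{equation}
C^{-1}\epsilon^{(\lambda+\nu)/2}\le\D\le C\epsilon^{(\lambda-\nu)/2}.
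\label{eq:size}
\end{equation}

\smallskip
\textbf{Step 3: Rotation.}
By Gronwall's inequality, \eqref{eq:size} persists on every bounded $\tau$-interval, and $e\to0$ there. Divide the solution by $|\xi|$ at $\tau=-T$. Every sequence $(p,\epsilon,\delta)\to(p_0,0,0)$ then has a subsequence along which the result converges in $C^1_{\rm loc}(\mathbb R)$ to a solution of the Weber equation. By \eqref{eq:cone}, the limit has sign $\sigma$ and polynomial growth for $\tau\le-T$, so it is a positive multiple of $\sigma H$. Thus, for a large fixed $T'$, the function $\xi$ has exactly $n+1$ zeros before $\tau=T'$, all simple, and $|\eta|<|\xi|$ at $\tau=T'$.

\smallskip
\textbf{Step 4: Growth.}
Let $T'\le\tau\le L$ and $|\xi|\le\rho_0X$. In the cone $|\eta|\le|\xi|$ we have $e=\Oh(\rho_0)+o(1)$, $d\eta/d\tau=\Oh(\xi)$ and
\[
\frac{d\ln|\xi|}{d\tau}=\tau\bigl(1+\Oh(e+1/T')\bigr).
\]
So the cone is forward invariant, and $|\xi|/m^K$ increases, which keeps \eqref{eq:lin} valid. For large $T'$ and small $\rho_0$,
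\begin{equation}
C^{-1}\epsilon^{(\lambda+\nu)/2}\exp\bigl(\tfrac{1-\nu}{2}\tau^2\bigr)\le|\xi|\le C\epsilon^{(\lambda-\nu)/2}\exp\bigl(\tfrac{1+\nu}{2}\tau^2\bigr).
\label{eq:growth}
\end{equation}
Since $\sqrt\epsilon\le X\le1$ and $\lambda>1$, the level $\rho_0X$ is reached with $\tau^2\asymp L$. This proves (a) and (b).

\smallskip
\textbf{Step 5: Variations.}
By Lemma~\ref{lem:regular}, a unit variation of $p$ produces a bounded variation at $s=-s_0$. This is a bounded linear combination of two fixed vectors in the cone $|\beta-1|\le\nu/(4\kappa)$. The cone and limit arguments of Steps 2--4 apply to the corresponding solutions of the variational equation. Their size $\D$ therefore obeys the upper bound in \eqref{eq:growth}. Comparison with the lower bound for the orbit gives (c).
\end{proof}

\subsection{The threshold}

Returning to general $\omega$, define
\begin{equation}
q_c(\epsilon)=2\sqrt\Gamma\,\Bigl[\bigl(\lambda-\tfrac12\bigr)\,\omega\,\epsilon\ln\frac1\epsilon\Bigr]^{1/4}.
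\label{eq:qc}
\end{equation}

\begin{theorem}[Sharp heterogeneity threshold]
\label{thm:main}
Let $p^*$ be a non-resonant cusped node of \eqref{eq:full}, let $\mathcal K\subset\mathcal B^\sigma$ be compact, and let $0<\theta<\frac12$. There are $\epsilon_0,\delta_0>0$ such that the following holds for all $0<\epsilon<\epsilon_0$ and $|\delta|<\delta_0$.
\begin{itemize}
\item[(i)] If $|q(\delta)|\le(1-\theta)q_c(\epsilon)$, every orbit from $\mathcal K$ leaves $p^*$ along $\Upsilon^{\sigma'}$ with $\sigma'=(-1)^{n+1}\sigma$.
\item[(ii)] If $|q(\delta)|\ge(1+\theta)q_c(\epsilon)$, every orbit from $\mathcal K$ leaves $p^*$ along $\Upsilon^{\sigma'}$ with $\sigma'=\sgn q(\delta)$.
\end{itemize}
In both cases the transition map $\Pi:\mathcal K\to\Sigma^{\sigma'}$ tends uniformly to $p^{\sigma'}$ as $(\epsilon,\delta)\to0$, and
\begin{equation}
\|D\Pi\|\le\epsilon^{1/2-\theta}.
\label{eq:contraction}
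\end{equation}
The passage contains $n$ SAOs if $\sigma'=(-1)^{n+1}\sigma$, and $n+1$ SAOs otherwise.
\end{theorem}

\begin{proof}
Normalizing $\omega=1$ changes $q_c$ by a factor $1+o(1)$. Take a sequence $(p,\epsilon,\delta)\to(p_0,0,0)$, with $p_0\in\mathcal K$, that satisfies the hypothesis of (i) throughout or that of (ii) throughout. By compactness, it suffices to prove the conclusions along a subsequence. Apply Lemma~\ref{lem:lin} with $\nu\ll\theta$. After changing the signs of $\xi$ and $\zeta$ if necessary, we may assume $A\ge0$.

\smallskip
\textbf{Step 1: Rescaling at the point of departure.}
Put
\[
\xi=X_e\bx,\qquad \zeta=s_eX_e\bz,\qquad s=s_e\bs,\qquad \mu=\epsilon/s_e^2\asymp1/L .
\]
The scales $s_e,X_e$ are held fixed when we differentiate with respect to $p$. Along a subsequence, $AX_e/s_e\to a$ and $X_e^2/s_e\to b$, where $a+\sqrt b=1$. System \eqref{eq:nf} becomes
\begin{equation}
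\mu\frac{d\bx}{d\bs}=\phi+o(1),\qquad \frac{d\bz}{d\bs}=\kappa\bx+o(1),\qquad \phi:=\bx(\bs+a\bx+b\bx^2)-\bz .
\label{eq:scaled}
\end{equation}
More precisely, by Lemma~\ref{lem:nf} and Taylor's formula, the right-hand sides are smooth functions of $(\bx,\bz,\bs,\mu)$ and of the parameters
\[
(\delta,\ s_e,\ X_e,\ s_e/X_e,\ AX_e/s_e,\ X_e^2/s_e)\longrightarrow(0,0,0,0,a,b).
\]
So Lemma~\ref{lem:regular} applies, with $\mu$ as the singular parameter. By Lemma~\ref{lem:lin}(a), the initial point $(\bx,\bz,\bs)$ tends to $(\sigma_1\rho_0,0,1)$, where $\sigma_1=(-1)^{n+1}\sigma$. Its layer orbit solves
\begin{equation}
\dot{\bx}=\bx(1+a\bx+b\bx^2).
\label{eq:layer}
\end{equation}

If $b>0$, then $X_e=\epsilon^{1/4+o(1)}$. Lemma~\ref{lem:lin}(b) gives $s_e^2=(\lambda-\frac12+\Oh(\nu))\epsilon L$, and along a further subsequence
\[
\frac{a^2}{4b}=\lim\frac{A^2}{4s_e}=(1+\Oh(\nu))\lim\frac{q^2}{q_c^2}.
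\]
If $b=0$, then $a=1$ and $A^2/s_e\to\infty$, so $|q|/q_c\to\infty$. Consequently $a^2<4b$ in case (i), and $a^2>4b$ in case (ii).

\smallskip
\textbf{Step 2: Direct escape.}
In case (i), and in case (ii) with $\sigma_1=+$, equation \eqref{eq:layer} has no equilibrium with $\sigma_1\bx>0$. For any fixed $M$ the orbit reaches $\bx=\sigma_1M$, with no further zero of $\xi$ and with $(\bz,\bs)\to(0,1)$.

\smallskip
\textbf{Step 3: Capture and release.}
Consider case (ii) with $\sigma_1=-$. The layer orbit ends at the largest negative zero $\bx_1\le-1$ of \eqref{eq:layer}. This zero is simple, so $k:=\phi_{\bx}=\bs+2a\bx+3b\bx^2$ is negative there. The reduced flow of \eqref{eq:scaled} is
\[
k\,\frac{d\bx}{d\bs}=\lambda\bx .
\]
While $k<0$, we have $1\le\bs<-2a\bx$. Hence $\bx$ is negative and increasing, and $\bs$ is bounded. The reduced orbit therefore reaches $k=0$, at some $\bx_2\in(\bx_1,0)$. Along it,
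\[
\frac{d}{d\bx}\Bigl(|\bx|^{-1/\lambda}k\Bigr)=2|\bx|^{-1/\lambda}(a+3b\bx).
\]
The differentiated quantity goes from a negative value to zero, so $a+3b\bx$ is positive somewhere in $(\bx_1,\bx_2)$. As $b\ge0$, it follows that $a+3b\bx_2>0$. Also $\phi_{\bs}+\kappa\bx\phi_{\bz}=-\lambda\bx_2\ne0$ at the endpoint, which is thus a jump point. On the fast fiber through it,
\[
\phi=(\bx-\bx_2)^2\bigl(a+3b\bx_2+b(\bx-\bx_2)\bigr)>0\qquad\text{for }\bx>\bx_2 .
\]
By Lemma~\ref{lem:regular}, the orbit crosses $\bx=0$ exactly once more and reaches $\bx=+M$.

In both Steps 2 and 3, the orbit arrives at $\bx=\sigma'M$, with $\sigma'$ as in the theorem and with $\bs,|\bz|<C_0-1$ for some $C_0$ independent of $M$. By Lemmas~\ref{lem:regular} and \ref{lem:lin}(c), the derivative of the arrival point $(\bz,\bs)$ with respect to $p$ is at most $\epsilon^{-\Oh(\nu)}$.

\smallskip
\textbf{Step 4: Leaving the cusp.}
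For a small fixed $\rho$, consider the region
\[
MX_e\le|\xi|\le\rho,\qquad 0<s\le C_0s_e,\qquad |\zeta|\le C_0s_e|\xi| .
\]
There $\Phi/\xi=A\xi+\alpha_3\xi^2+\Oh(s_e)$ with $\alpha_3\ge\frac12$. If $\xi<0$, we are in case (i), so $A/X_e$ is bounded and $A\le|\xi|/8$ for large $M$. For either sign of $\xi$, \eqref{eq:X} then gives, for large $M$,
\[
\frac\Phi\xi\ge\frac13|\xi|(A+|\xi|)-Cs_e\ge\frac{s_e|\xi|}{5X_e}.
\]
We may thus use $|\xi|$ as independent variable, and
\begin{equation}
\int\frac{\epsilon}{|\Phi|}\,d|\xi|=\Oh(\mu s_e),\qquad \int\frac{\epsilon|\xi|}{\Phi^2}\,d|\xi|=\Oh(\mu).
\label{eq:integrals}
\end{equation}
The equations are $ds/d\xi=\epsilon/\Phi$ and $d\zeta/d\xi=\epsilon\Psi/\Phi$, with $\Psi=\Oh(\xi)$. Hence $s$ and $|\zeta/\xi|$ increase by at most $\Oh(\mu s_e)$. The orbit stays in the region until $|\xi|=\rho$, where $s,\zeta\to0$. It therefore converges to $\Upsilon^{\sigma'}$.

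In the region, $\Phi_s,\Psi_s=\Oh(\xi)$ and $\Phi_\zeta,\Psi_\zeta=\Oh(1)$. For a variation $(\tilde s,\tilde\zeta)$, the quantity $\mathcal N=|\tilde s|+|\tilde\zeta/\xi|$ thus satisfies
\[
\frac{d\mathcal N}{d|\xi|}\le C\Bigl(\frac{\epsilon}{|\Phi|}+\frac{\epsilon|\xi|}{\Phi^2}\Bigr)\mathcal N .
\]
By \eqref{eq:integrals}, it grows at most by a bounded factor from its initial size $s_e\epsilon^{-\Oh(\nu)}=\epsilon^{1/2-\Oh(\nu)}$. The remaining passage to $\Sigma^{\sigma'}$ takes bounded fast time, and \eqref{eq:contraction} follows.
\end{proof}

\begin{remark}
\label{rem:bias}
Suppose that $F$ is independent of $\delta\in\mathbb R$, and that $G_1=g+\delta$, $G_2=g-\delta$. By \eqref{eq:gradients}, the point $p(\delta)$ has $u=f_y^*\delta/(\lambda\omega)+\Oh(\delta^2)$ and $w,z=\Oh(\delta^2)$. Hence
\[
q(\delta)=\frac{3\Gamma f_y^*}{\lambda\omega}\,\delta+\Oh(\delta^2).
\]
Unequal inputs to the two populations of the Curtu model \cite{curtu2010,pedersen2026} take this form after a shift of the adaptation variables.
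\end{remark}

\subsection{Periodic mixed-mode oscillations}

As for folded nodes \cite{brons2006}, a contracting passage and a return to the funnel give an attracting periodic orbit.

\begin{theorem}[Alternation and its loss]
\label{thm:mmo}
Let $p^*$ be a non-resonant cusped node, and assume a regular return: $p^+\in\mathcal B^\varsigma$ for a sign $\varsigma$. Fix $0<\theta<\frac12$ and sufficiently small closed balls $\mathcal K^\pm\subset\Sigma^\pm$ about $p^\pm$. For all sufficiently small $\epsilon$ and $|\delta|$, the orbits starting in $\mathcal K^+\cup\mathcal K^-$ behave as follows.
\begin{itemize}
\item[(i)] If $|q|\le(1-\theta)q_c$ and $\varsigma=(-1)^n$, they converge to one periodic MMO, which follows $\Upsilon^+$ and $\Upsilon^-$ alternately.
\item[(ii)] If $|q|\le(1-\theta)q_c$ and $\varsigma=(-1)^{n+1}$, there are two periodic MMOs. One follows only $\Upsilon^+$ and attracts $\mathcal K^+$. The other follows only $\Upsilon^-$ and attracts $\mathcal K^-$.
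\item[(iii)] If $|q|\ge(1+\theta)q_c$, they converge to one periodic MMO, which follows only $\Upsilon^{\sgn q}$.
\end{itemize}
The nontrivial Floquet multipliers have modulus at most $\epsilon^{1/2-\theta}$. Each passage of these periodic orbits contains $n$ SAOs, except in case (iii) with $\varsigma=(-1)^n$, where it contains $n+1$.
\end{theorem}

\begin{proof}
By symmetry and openness of the funnels, $\mathcal K^\pm\subset\mathcal B^{\pm\varsigma}$. By Theorem~\ref{thm:main}, below the threshold $\Pi$ maps $\mathcal K^\pm$ into $\mathcal K^{\pm(-1)^{n+1}\varsigma}$. Above the threshold it maps both balls into $\mathcal K^{\sgn q}$. On each ball its Lipschitz constant is at most $\epsilon^{1/2-\theta}$. Apply the contraction principle to $\Pi^2$ in case (i) and to $\Pi$ in the other cases. The SAO counts are those of Theorem~\ref{thm:main}.
\end{proof}

\section{Alternation in coupled FitzHugh-Nagumo units}
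\label{sec:fhn}

Consider
\begin{equation}
\begin{aligned}
\dot x_1&=4x_1-x_1^3-x_2-y_1,&\qquad \dot y_1&=\epsilon(x_1-c-\delta),\\
\dot x_2&=4x_2-x_2^3-x_1-y_2,& \dot y_2&=\epsilon(x_2-c+\delta).
\end{aligned}
\label{eq:fhn}
\end{equation}
For $\delta=0$ this is the system of \cite{kristiansen2023} with coupling constant $-1$. Its cusp lies at $x^*=\sqrt{5/3}$, $y^*=\frac43x^*$, where
\[
\Omega=\sqrt{15},\qquad \Gamma=14,\qquad \omega=\sqrt{15}\,(x^*-c)=\frac1{\lambda+1}.
\]
Thus $\lambda=k$ at $c_k=x^*-1/(\sqrt{15}\,(k+1))$. Remark~\ref{rem:bias} gives $q=42(\lambda+1)\delta/\lambda+\Oh(\delta^2)$, so the threshold is
\[
\delta_c(\epsilon)=\frac{\sqrt{14}\,\lambda}{21(\lambda+1)}\Bigl[\frac{\lambda-\frac12}{\lambda+1}\,\epsilon\ln\frac1\epsilon\Bigr]^{1/4}.
\]

\begin{theorem}
\label{thm:fhn}
Fix $n\ge1$, $c\in(c_n,c_{n+1})$ and $0<\theta<\frac12$. Then \eqref{eq:fhn} has a regular return with $\varsigma=+$. Consequently, for sufficiently small $\epsilon$ and $|\delta|$:
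\begin{itemize}
\item[(i)] if $|\delta|\le(1-\theta)\delta_c$, there is an attracting alternating MMO when $n$ is even, and there are two attracting one-sided MMOs when $n$ is odd;
\item[(ii)] if $|\delta|\ge(1+\theta)\delta_c$, all orbits from $\mathcal K^+\cup\mathcal K^-$ converge to a single one-sided MMO, which follows $\Upsilon^{\sgn\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mmo}, it suffices to follow the singular orbit of $p^+$ for $\delta=0$. Note that $1.16<c<1.3$. Put $\varphi(x)=4x-x^3$, $d(x)=3x^2-4$ and $d_i=d(x_i)$. The critical manifold is $y_i=\varphi(x_i)-x_j$, and $\Ca$ is given by $d_1>0$, $d_1d_2>1$. On it, $|x_i|>2/\sqrt3>1.15$. We use repeatedly that $\varphi<3.08$ on $[-2.3,\infty)$.

\smallskip
\textbf{Step 1: The jump from the cusp.}
A layer orbit leaving the boundary of $\Ca$ is tangent to the null vector $(1,-d_1)$, so initially $\dot x_1\dot x_2<0$. The off-diagonal entries of $D_xF$ are negative, so both signs persist. The orbit is bounded and hence converges monotonically to an equilibrium.

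For $y_1=y_2=y^*$, equilibria with $u\ne0$ and mean $\bar x=\frac12(x_1+x_2)$ satisfy $u^2=5-3\bar x^2$ and $2\bar x+x^*=\pm1$. Only one of them has $x_1>x^*$. So $\Upsilon^+$ ends at $x=(2.076\ldots,-2.367\ldots)$, in $\Ca$.

\smallskip
\textbf{Step 2: Sheets with one high and one low cell.}
Let the high cell be at $a>0$ and the low cell at $-b<0$. Their slow variables are $y_H=\varphi(a)+b$ and $y_L=-\varphi(b)-a$. In slow time, $\dot y_H=a-c$, $\dot y_L=-(b+c)$, and
\[
\begin{aligned}
(d(a)d(b)-1)\,\dot a&=-(b+c)-d(b)(a-c),\\
(d(a)d(b)-1)\,\dot b&=-(a-c)-d(a)(b+c).
\end{aligned}
\]
If $a$ stays above $1.5$, then $a$ and $b$ decrease, $y_H$ increases, and the fold $d(a)d(b)=1$ is reached in finite time. At the fold, $d(b)<0.37$, so $1.15<b<1.21$ and $3.06<\varphi(b)<3.08$. List the high cell first and take $\ell=r=(1,-d(a))$. Then
\[
\ell\cdot D_x^2F(r,r)=-6(a+b\,d(a)^3)<0,\qquad \ell\cdot D_yF\,G=-(a-c)-d(a)(b+c)<0 .
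\]
This is a jump point. The high cell falls to some $a'<a$, and the low cell rises to some $x'>-b$. Since $y$ is unchanged,
\[
x'+b=(a-a')(a^2+aa'+a'^2-4),\qquad a-a'=(x'+b)(x'^2-bx'+b^2-4).
\]
The two quadratic factors are positive and have product $1$. If $x'<2b$, the second is less than $d(b)$. Then $a-a'<3b\,d(b)<1.5$, so $0<a'<a$ and the first is less than $d(a)$. This contradicts $d(a)d(b)=1$. Hence
\begin{equation}
x'\ge2b>2.3 .
\label{eq:landing}
\end{equation}

\smallskip
\textbf{Step 3: Cell 1 is high.}
On the first reduced segment, $a<2.08$ and $b<2.4$. The function
\[
\Lambda_1=y_H+0.3\,y_L=3.7a-a^3+0.3b^3-0.2b
\]
starts at $1.3y^*<2.24$. Wherever $\dot\Lambda_1\ge0$ we have $a\ge0.3b+1.5$, and therefore
\[
\Lambda_1\le2.175-1.115b-0.405b^2+0.273b^3<2.175 .
\]
So $\Lambda_1<2.24$ throughout. Since $b>1.15$, this gives $3.7a-a^3<2.02$, which keeps $a>1.5$. By Step 2, the orbit reaches a jump point, where
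\[
1.72<y_1<3.84,\qquad -5.16<y_2<-4.56 .
\]
It lands with $x_2>2.3$ by \eqref{eq:landing}. Then $\varphi(x_1)=y_1+x_2>4$, so $x_1<-2.3$ and the landing point is in $\Ca$. Moreover $R=\max|x_i|$ satisfies $R^3-5R<5.16$, so $R<2.65$.

\smallskip
\textbf{Step 4: Cell 2 is high.}
Now $a,b<2.65$. The function
\[
\Lambda_2=y_H+0.5\,y_L=3.5a-a^3+0.5b^3-b
\]
starts below $-2.6$. Wherever $\dot\Lambda_2\ge0$ we have $a\ge0.5b+1.74$, and therefore
\[
\Lambda_2\le0.83-3.79b-1.305b^2+0.375b^3<-3.5 .
\]
So $\Lambda_2<-2.6$ throughout. This gives $3.5a-a^3<-2.2$, which keeps $a>2.1$. By Step 2, the orbit reaches a jump point, where
\[
-5.73<y_1<-5.16<y_2<0.35 .
\]
For these values of $y$, the layer field at $(2.45,1.3)$ has $\dot x_1<0<\dot x_2$. The quadrant $\{x_1\le2.45,\ x_2\ge1.3\}$ is therefore forward invariant, and it contains the jump point. With \eqref{eq:landing}, the orbit lands in $\Ca$ with $x_1,x_2>x^*$. There
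\[
(5x_1-x_1^3)-(5x_2-x_2^3)=y_1-y_2<0 .
\]
Since $5x-x^3$ decreases for $x>x^*$, we conclude that $x_1>x_2$.

\smallskip
\textbf{Step 5: Return to the cusp.}
On the sheet with $x_1,x_2>0$, the diagonal is invariant, so $x_1>x_2$ persists. Concavity of $\ln d$ gives $x_1+x_2\ge2x^*$. Thus $y_1+y_2=\sum(3x_i-x_i^3)$ increases at rate at least $2(x^*-c)$. The orbit stays bounded and reaches the fold in finite time.

At a fold point with $x_1>x_2$, the desingularized field $(d_1d_2-1)\dot x$ equals $t\,(-d_2,1)$, where
\[
t=\sqrt{d_1}\,\Bigl(\frac{x_1-c}{\sqrt{d_1}}-\frac{x_2-c}{\sqrt{d_2}}\Bigr).
\]
The derivative of $(x-c)/\sqrt{d(x)}$ has the sign of $3cx-4>0$, so $t>0$. The derivative of $d_1d_2$ along the field is $6t(x_2d_1-x_1d_2^2)$. This is positive, because $d(x)/x$ increases and $d_2<1$. So the field points into $\Ca$, and the orbit cannot end at such a point. It ends at $p^*$ with $u>0$, which means that $p^+\in\mathcal B^+$.
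\end{proof}

\section{Networks of three or more cells}
\label{sec:N}

Let $N\ge3$, let $V\subset\mathbb R^N$ be the subspace of vectors with zero sum, and let $\Pj$ be the orthogonal projection onto $V$. For smooth $f,g$, consider
\begin{equation}
\dot x_i=\frac1{N-1}\sum_{j\ne i}f(x_i,x_j,y_i),\qquad \dot y_i=\epsilon\bigl(g(x_i,y_i)+\delta_i\bigr),\qquad \delta\in V .
\label{eq:network}
\end{equation}
The analogue of (C1) is a synchronous point $p^*$ with $f^*=0$ and $f_2^*=(N-1)f_1^*<0$. Let $\Omega$ be the derivative of $f_1-f_2/(N-1)$ with respect to $y$ along the curve $f(x,x,y)=0$ at $p^*$. Define $\omega,\kappa,\lambda,n$ by \eqref{eq:lambda}. We assume $\omega>0$, (C3), and
\[
B:=\frac{f_{11}^*}{2}-\frac{2f_{12}^*+f_{22}^*}{2(N-1)}\ne0 .
\]
Put $u=B\,\Pj x$, $z=-Bf_y^*\,\Pj y$ and $s=\Omega(\frac1N\sum y_i-y^*)$. Replacing $(\epsilon,g,\delta)$ by $(\omega\epsilon,g/\omega,\delta/\omega)$ normalizes $\omega=1$. With this normalization, Taylor expansion on the center manifold gives
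\begin{equation}
\epsilon u'=su-z+\Pj(u^2)+\Oh_3,\qquad z'=\kappa u-\lambda u_*+\Oh_2,\qquad u_*=Bf_y^*\delta/\lambda .
\label{eq:Nnf}
\end{equation}
Here $u^2$ is the entrywise square, and $\Oh_k$ denotes terms of weight at least $k$, where $u,s,\delta$ have weight $1$ and $z,\epsilon$ have weight $2$.

For $\delta=0$ and in a narrow sector $|u|\ll-s$, the reduced flow satisfies
\[
su'=\lambda u+\Oh\bigl((|s|+|u/s|)|u|\bigr).
\]
Every non-synchronous reduced orbit in this sector therefore has an \emph{arrival vector} $\mathbf c=\lim_{s\uparrow0}u/|s|^\lambda\ne0$. Starting with small $|s|$ and $|u/s|$ shows that the directions of arrival vectors are dense.

We say that \emph{cell $i$ breaks away} if, for every open cone about $\Pj\mathbf e_i$ and every sufficiently small $\rho$, the following holds for small $\epsilon$. After crossing $s=0$, the orbit first reaches $|u|=\rho$ inside the cone, and its slow variables are then $y^*+o(1)$.

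\begin{theorem}[Selection of a cell]
\label{thm:N}
Under the assumptions above, let $\delta\sqrt{L/\epsilon}\to\Delta\in V$ as $\epsilon\to0$. Consider orbits of \eqref{eq:network} whose initial points converge to a point of a reduced orbit in $\Ca$ with arrival vector $\mathbf c$. Put
\begin{equation}
\mathbf d=(-1)^{n+1}\exp\Bigl(\frac{2Bf_y^*\sqrt{\lambda-1}}{\lambda\,\omega^{3/2}}\;\Pj\diag\Delta\Bigr)\mathbf c .
\label{eq:selection}
\end{equation}
If $\mathbf d$ has a unique largest entry, with index $i$, then cell $i$ breaks away.
\end{theorem}

\begin{proof}
The normalization $\omega=1$ replaces $\Delta$ by $\Delta/\omega^{3/2}$, so we may use it.

\smallskip
\textbf{Step 1: Normal form.}
The pair $\hat u=u_*$, $\hat z=su_*+\Pj(u_*^2)$ solves \eqref{eq:Nnf} to leading weight. Corrections polynomial in $(s,\epsilon,\delta)$ are found weight by weight from \eqref{eq:block}, with $su_k$ replaced by $(s+2\Pj\diag u_*)u_k$. This operator is invertible, by the same argument on the degree in $s$. Since $|\delta|\le\sqrt\epsilon$, the differences $\xi=u-\hat u$, $\zeta=z-\hat z$ satisfy
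\begin{equation}
\begin{aligned}
\epsilon\xi'&=(s+\sqrt\epsilon\,\mathcal M)\xi-\zeta+\Pj(\xi^2)
+\Oh\bigl((m+|\xi|)^2|\xi|+(m+|\xi|+|\zeta|)|\zeta|+m^{K+2}\bigr),\\
\zeta'&=\kappa\xi+\Oh\bigl((m+|\xi|)|\xi|+|\zeta|+m^{K+1}\bigr),
\end{aligned}
\label{eq:Nshift}
\end{equation}
where $\mathcal M=2\Pj\diag u_*/\sqrt\epsilon=\Oh(L^{-1/2})$. While $m^K\le\D\le m$, we obtain \eqref{eq:lin} with an added term $\mathcal M\xi$ in the first equation and with $e=m+\D/m$. For $|\tau|\ge1$, the vector $\chi=\xi-\eta/\tau$ then satisfies
\begin{equation}
\frac{d\chi}{d\tau}=\tau\chi+\mathcal M\xi-\frac\kappa\tau\xi+\frac{\eta}{\tau^2}+\Oh(e|\tau|\D).
\label{eq:chi}
\end{equation}

\smallskip
\textbf{Step 2: The arrival vector survives the rotation.}
Fix $0<\gamma<\min(1,\lambda-1)$ and put $E=|s|^\gamma+|\tau|^{-1/2}$. For $-s_0\le s\le-T\sqrt\epsilon$, with $s_0$ small and $T$ large, consider the conditions
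\[
|\chi|\le E\,|\eta/\tau|,\qquad \bigl|\,|s|^{-\kappa}\zeta+\mathbf c\,\bigr|\le\tfrac12|\mathbf c| .
\]
Under them $\D\asymp|s|^\lambda$, and $e/E$ is small. They hold at $s=-s_0$ by Fenichel theory, since $\chi=\Oh(e|\xi|)$ on the reduced orbit. On the boundary of the first condition, \eqref{eq:chi} gives $d\ln|\chi|/d\tau\le-|\tau|/2$, whereas $E|\eta/\tau|$ has logarithmic derivative $\Oh(1/|\tau|)$. So the first condition persists. Furthermore,
\[
\frac{d}{d\tau}\bigl(|\tau|^{-\kappa}\eta\bigr)=\Oh\Bigl(\frac{E}{|\tau|}\Bigr)\,|\tau|^{-\kappa}|\eta| .
\]
Hence $|s|^{-\kappa}\zeta$ changes by only $\Oh(s_0^\gamma+T^{-1/2})$, and the second condition persists too. Apply the limit argument in Step 3 of Lemma~\ref{lem:lin} to each component. Since $s_0$ and $1/T$ can be arbitrarily small, we get $\epsilon^{-\lambda/2}\xi\to\mathbf c\,H(\tau)$ in $C^1_{\rm loc}$.

\smallskip
\textbf{Step 3: Unequal growth.}
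Follow the orbit from $\tau=T$ to the first value $\tau_e$ at which $|\xi|=\rho_0m$. As in Lemma~\ref{lem:lin}, we have $|\eta|\le|\xi|$, the logarithmic derivative of $|\xi|/m$ is at least $\tau/2$, and $\tau_e=\Oh(\sqrt L)$. Equation \eqref{eq:chi} becomes
\[
\frac{d\chi}{d\tau}=\Bigl(\tau-\frac\kappa\tau+\mathcal M\Bigr)\chi+\Oh\Bigl(\frac{\|\mathcal M\|}{\tau}+\frac1{\tau^2}+\tau m+\frac{\tau|\xi|}{m}\Bigr)|\chi| .
\]
The error coefficient has integral $\Oh(1/T+\rho_0)+o(1)$, and $\exp(\pm\tau\mathcal M)$ is bounded. By Gronwall's inequality and \eqref{eq:H},
\[
\chi(\tau_e)=h\,\epsilon^{\lambda/2}\tau_e^{-\kappa}\exp(\tau_e^2/2)\,\exp(\tau_e\mathcal M)\bigl(\mathbf c+\Oh(1/T+\rho_0)+o(1)\bigr).
\]
Taking norms gives $\tau_e^2=(\lambda-1+o(1))L$. So $\tau_e\mathcal M$ converges to the exponent in \eqref{eq:selection}. For large $T$ and small $\rho_0$, every limiting direction of $\xi(\tau_e)$ is close to that of $\mathbf d$, and has its unique largest entry at $i$.

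\smallskip
\textbf{Step 4: The largest entry wins.}
Put $s_e=\sqrt\epsilon\,\tau_e$ and $\xi=s_e\bx$. On bounded intervals of the time $s_e(s-s_e)/\epsilon$ and for bounded $\bx$, system \eqref{eq:Nshift} is a regular perturbation of $\dot{\bx}=\bx+\Pj(\bx^2)$. In this limit, the gaps $g_j=\bx_i-\bx_j$ for $j\ne i$ stay positive and satisfy $\frac{d}{dt}\ln(g_j/g_k)=g_k-g_j$. Their ratios are therefore bounded.

In the time $t'$ with $dt'=|\bx|\,dt$, the direction $\vartheta=\bx/|\bx|$ follows the gradient flow of $\frac13\sum\vartheta_j^3$ on the unit sphere of $V$. Also $d|\bx|/dt'=1+|\bx|\sum\vartheta_j^3$, so the orbit exists for all $t'\ge0$. The equilibria of the gradient flow are the finitely many unit vectors whose entries take two values, and $\vartheta$ converges to one of them. By the bound on the gap ratios, the limit is $\Pj\mathbf e_i/|\Pj\mathbf e_i|$. There $\sum\vartheta_j^3>0$, because $N\ge3$. The linearization is multiplication by $2\min_j\vartheta_j-\sum\vartheta_j^3<0$, so the limit is a hyperbolic sink.

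The true orbit thus enters any given narrow cone about $\Pj\mathbf e_i$, with $|\xi|\asymp s_e$, $s\sim s_e$ and $|\zeta|=o(s_e)|\xi|$. While the last two relations hold and $|\xi|\le\rho$,
\[
\epsilon\xi'=s\xi+\Pj(\xi^2)+(\Oh(\rho)+o(1))|\xi|^2 .
\]
For small $\rho$, the cone is forward invariant and $\epsilon|\xi|'\ge|\xi|^2/C$. So $s$ and $|\zeta|/|\xi|$ increase by only $\Oh(\epsilon/s_e)=o(s_e)$ before $|\xi|=\rho$. This proves the theorem.
\end{proof}

\begin{remark}
The scale $\sqrt{\epsilon/L}$ is sharp. If $\Delta=0$ and $\mathbf c$ has distinct entries, the cell with the largest entry breaks away for odd $n$, and the cell with the smallest entry for even $n$. If $\Delta\ne0$, the outcome differs on a nonempty open set of arrival directions. Otherwise the exponential in \eqref{eq:selection} would preserve each cone $\{d_i=\max_jd_j\}$, hence each of the $N$ rays through $-\Pj\mathbf e_j$, and would be scalar on $V$. But the symmetric operator $\Pj\diag\Delta$ on $V$ is not scalar: if $\Delta_i\ne\Delta_j$, the image of $\mathbf e_i-\mathbf e_j$ has nonzero entries outside $\{i,j\}$.
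\end{remark}

\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:main} and \ref{thm:mmo} make precise the sense in which the mechanism of \cite{kristiansen2023,pedersen2026} is robust. For a fixed small asymmetry with $q\ne0$, alternation through the cusped node disappears as $\epsilon\to0$. The tolerated asymmetry, however, shrinks only like $(\epsilon\ln(1/\epsilon))^{1/4}$ and is much larger than the SAOs themselves. Only one combination of the differences between the cells counts. Differences that balance so that $q=0$ are tolerated up to a size independent of $\epsilon$.

The theory also gives a testable prediction. When an increasing bias destroys alternation, the remaining one-sided rhythm has exactly one more SAO per passage, produced by the capture and release in Step 3 of the proof of Theorem~\ref{thm:main}.

Pairs are special because their unstable direction is one-dimensional, so a change in the growth rate cannot change the sign of the deviation. With three or more cells, heterogeneity splits the growth rates and turns the deviation during the delay. This is why the tolerance in Theorem~\ref{thm:N} drops to $(\epsilon/\ln(1/\epsilon))^{1/2}$.

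All our results are asymptotic, with $\lambda>1$ fixed and non-integer, and we give no explicit value of $\epsilon_0$. They do not cover the cusped saddle-node regime near the singular Hopf bifurcation, which contains the alternating simulation with $c=1.27$, $\epsilon=0.01$ in \cite{kristiansen2023}. We have not described the transition window $|q|/q_c\to1$, and we have verified the return hypothesis only for \eqref{eq:fhn}. For $N\ge3$ we have treated a single passage. The order in which the cells of a larger network fire over many returns remains open.

\end{document}
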